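# The Communication Network of Minimum Frequency Variance for Distributed Power-Imbalance Allocation Control of Lightly Damped Power Systems with Proportional Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the communication network that minimizes the frequency variance of a linearized lossless power system under *Distributed Power-Imbalance Allocation Control* (DPIAC). Inertia, damping, inverse control price and disturbance variance are assumed proportional to the node ratings, and the gains obey the usual rule $k_2\ge4k_1$. The damping-to-inertia ratio $\delta$ is assumed to be at most the larger of $k_2/2-k_1$ and the slowest angular swing frequency. For every connected grid, the minimizer over all connected undirected weighted graphs is then unique and explicit, although the problem is not convex and the two Laplacians need not commute. It is a copy of the power network, scaled so that the controllers resonate with the swing modes, plus an all-to-all correction of order $\delta$. The copy alone is optimal within a factor $1+3\zeta^2$, where $\zeta$ is the largest damping ratio of a swing mode. If $\delta\le k_2/2-k_1$, no stabilizing dynamic protocol with phase lead does better than the optimal static network.

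## 1. Introduction

Secondary frequency control returns the frequency of a power system to its nominal value and shares the required power economically among the generators. Distributed control laws achieve the sharing by exchanging marginal costs over a communication network. Every connected network leads to the same steady state, so the choice of network should be based on the transient performance.

For distributed averaging integral control, this choice has been studied with quadratic performance measures. The explicit results in [1, 2, 3] take the communication Laplacian to be a multiple of the grid Laplacian. In [2] the best multiple is found for uniform complete graphs and bounded for other graphs. Wu, Dörfler and Jovanović [4] design general topologies by a numerical heuristic based on $\ell_1$-regularized $\mathcal H_2$ control. Guo, Zhao and Low [5] work with the eigenvalues of the two Laplacians and find that more communication can be harmful at low damping.

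DPIAC was introduced in [6]. Xi, Lin and van Schuppen [7] computed its $\mathcal H_2$ norms for identical nodes with inertia $m$. To simplify the analysis they took the communication network equal to the power network, and they concluded that the consensus gain $k_3$ hardly affects the frequency. However, the leading terms of their formula contain the factor $(4k_1^2k_3m-1)^2$, which vanishes for one value of $k_3$. This is a resonance. The local controllers of DPIAC are of second order, so the communication network couples them into a second system of oscillators, which can be tuned to the grid.

We therefore ask which communication network is the best among all networks, and whether the copy of the grid is close to it. For the linearized model with proportional parameters, $k_2\ge4k_1$ and light damping (Assumptions 3.2 and 3.3), the contributions are:

(i) a closed formula for the unique minimizer of the frequency variance over all connected undirected weighted graphs (Theorem 4.6);

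(ii) a necessary and sufficient condition for this network to be optimal for a given swing mode among all stabilizing dynamic protocols with phase lead (Theorem 4.8);

(iii) an explicit approximation ratio for the tuned copy of the grid, and a comparison of the control cost with that of arbitrary linear controllers (Corollaries 4.9 and 4.11).

To our knowledge, (i) is the first closed-form global optimum over all communication graphs for a distributed secondary frequency controller on a general grid.

Several ideas come from other fields. Damping a structure with an electrical analogue that has the same modes is an established design principle in piezoelectric vibration control [8, 9]. Cox, Nakić, Rittmann and Veselić [10] proved global optimality of a modal design for a different problem, the choice of a damping matrix. Our proof uses a frequency-dependent multiplier for a passivity constraint, in the spirit of [11] and of convex $\mathcal H_2$ synthesis with passive feedback [12]. The new steps are an explicit multiplier and a pairing of modes that applies when the multiplier changes sign.

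Section 2 describes the model and Section 3 states the problem. Section 4 solves it, Section 5 gives an example, and Section 6 concludes.

## 2. The power system and the control law

Consider a connected lossless network of $n\ge2$ synchronous machines with effective susceptances $K_{ij}$ and Laplacian $L$. We set $K_{ij}=0$ if there is no line between $i$ and $j$. The linearized dynamics are
$$
\dot\theta=\omega,\qquad M\dot\omega=-L\theta-D\omega+u+F^{1/2}w. \tag{1}
$$
Here $\theta$, $\omega$ and $u$ are the phase angles, frequency deviations and control inputs, and $w$ is standard white noise. The positive diagonal matrices $M$, $D$ and $F$ contain the inertias, droop coefficients and disturbance variances.

**Definition 2.1 (DPIAC [6, 7]).** Let $\alpha$ be the diagonal matrix of control prices, and let $L_c$ be the Laplacian of a connected undirected weighted communication graph. For gains $k_1,k_2,k_3>0$, the control law is
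$$
\dot\eta=D\omega+k_3L_c\alpha u,\qquad \dot\xi=-k_1(M\omega+\eta)-k_2\xi,\qquad u=k_2\xi. \tag{2}
$$

The network and $k_3$ enter only through the Laplacian $\mathcal L=k_3L_c$, which we call the communication network.

## 3. Problem formulation

We measure the transient performance by the squared $\mathcal H_2$ norm from $w$ to $F^{1/2}\omega$,
$$
J(\mathcal L)=\lim_{t\to\infty}E[\omega^TF\omega].
$$

**Problem 3.1.** Given the grid and the gains $k_1,k_2$, which communication network minimizes $J$?

The following assumption holds throughout.

**Assumption 3.2.** $M=mF$, $D=dF$ and $\alpha=F^{-1}$ for some $m,d>0$, and $k_2\ge4k_1$.

Thus the entries of $F$ act as machine ratings, as in [13]. The gain condition is the rule of [6] that prevents overshoot. The setting of [7] is $F=I$, $k_2=4k_1$ and $L_c=L$. Put
$$
\delta=d/m,\qquad c=k_1k_2,\qquad \sigma=k_2+\delta,\qquad B=m^{-1}F^{-1/2}LF^{-1/2}.
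$$
Let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $B$. Choose orthonormal eigenvectors $q_1,\dots,q_n$, with $q_1$ a positive multiple of $F^{1/2}\mathbf 1$. The largest damping ratio of an uncontrolled swing mode is $\zeta=\delta/(2\sqrt{\mu_2})$. The next assumption is used only where stated.

**Assumption 3.3 (light damping).** At least one of the following holds:

(a) $\delta\le k_2/2-k_1$;

(b) $\delta\le\sqrt{\mu_2}$, that is, $\zeta\le1/2$.

Condition (a) places no restriction on the network and holds whenever $k_1\ge\delta$. Condition (b) places no further restriction on the gains.

In the variables $x=mF^{1/2}\theta$ and $v=F^{-1/2}u$, the closed loop becomes
$$
\ddot x+\delta\dot x+Bx=v+w,\qquad \ddot v+k_2\dot v+cF^{-1/2}\mathcal LF^{-1/2}v=-c(\ddot x+\delta\dot x).
$$
The component along $q_1$ decouples and does not depend on $\mathcal L$. Its transfer function from $w$ to $\dot x$ is $s(s+k_2)/[(s+\delta)(s^2+k_2s+c)]$, with squared $\mathcal H_2$ norm
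$$
h_1=\frac{k_1+\sigma}{2(c+\sigma\delta)}.
$$

Let $Q=[q_2,\dots,q_n]$. From now on $x,v,w$ denote the *relative* components $Q^Tx,Q^Tv,Q^Tw$, and mode indices run from $2$ to $n$. These components satisfy
$$
\ddot x+\delta\dot x+\Lambda x=v+w,\qquad \ddot v+k_2\dot v+Av=-c(\ddot x+\delta\dot x), \tag{3}
$$
where $\Lambda=\operatorname{diag}(\mu_i)$ and $A=cQ^TF^{-1/2}\mathcal LF^{-1/2}Q$. The matrix $A$ is symmetric positive definite, but in general not diagonal. If $\Sigma$ is the stationary covariance matrix of $\dot x$, then
$$
m^2J=h_1+\operatorname{tr}\Sigma. \tag{4}
$$

On the imaginary axis we write $s=\mathrm i\Omega$ and $y=\Omega^2=-s^2$, and we put $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f\,d\Omega$.

## 4. The optimal communication network

We first optimize a single mode. We then express the excess variance of an arbitrary network as a weighted sum of squares, and prove that the weights are nonnegative. Define
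$$
\Psi(s)=\big[(s^2+\delta s+\Lambda)(s^2+k_2s+A)+cs(s+\delta)\big]^{-1},\qquad X(s)=(s^2+k_2s+A)\Psi(s).
$$
By (3), the transfer matrices from $w$ to $x$ and to $v$ are $X$ and $-cs(s+\delta)\Psi$.

**Lemma 4.1.** *For every symmetric $A>0$, the system (3) is asymptotically stable and $\Psi$ has no pole in $\operatorname{Re}s\ge0$. Hence $\Sigma=\langle yXX^*\rangle$.*

*Proof:* Let $\operatorname{Re}s\ge0$. Then $s^2+k_2s+A$ is invertible. Hence unforced solutions of (3) proportional to $e^{st}$ correspond to null vectors $\psi$ of $\Psi^{-1}(s)$, through $x=(s^2+k_2s+A)\psi$. With $z=x+c\psi$, the null vector equation reads $s(s+\delta)z+\Lambda x=0$. Multiplying by $z^*\Lambda^{-1}$ gives
$$
(s^2+\delta s)\,z^*\Lambda^{-1}z+c(s^2+k_2s)|\psi|^2+|x|^2+c\,\psi^*A\psi=0.
$$
If $\psi\ne0$, then $s$ is a root of a quadratic with positive coefficients, which is impossible. $\square$

### 4.1. Analysis of a single mode

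For $\mu\ge0$ define
$$
\nu=\mu+\delta k_1,\qquad \rho=\frac{\sqrt{\nu^2+2\delta^2\nu}-\nu}{2\delta},\qquad \beta=\delta+2k_1+2\rho,
$$
$$
a(\mu)=\nu+\sigma\rho,\qquad h(\mu)=\frac1{2\delta}-\frac{c}{\delta\sigma\beta}. \tag{5}
$$
The number $\rho$ is characterized by
$$
2\delta\rho^2=\nu(\delta-2\rho),\qquad 0<\rho<\delta/2. \tag{6}
$$

Consider the scalar version of (3), with $\Lambda=\mu>0$ and $A=\nu+\sigma r>0$, where $r$ is a real parameter. Put
$$
p=s^2+\delta s+\mu,\qquad e=s^2+k_2s+A,\qquad \chi=pe+cs(s+\delta),
$$
$$
P=|p|^2+\delta k_1\mu=y^2+(\delta^2-2\mu)y+\mu\nu,
$$
$$
\kappa=k_1+r,\qquad y_0=\mu+\delta\kappa,\qquad \Delta=\delta\kappa^2+\delta y_0+k_1\mu.
$$
Comparing coefficients gives $\chi=P+\sigma Y$ with $Y=(s+\kappa)p-k_1\mu$. On the imaginary axis this means
$$
\operatorname{Re}\chi=P+\sigma\big(r\mu-(\delta+\kappa)y\big),\qquad \operatorname{Im}\chi=\sigma\Omega(y_0-y). \tag{7}
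$$

**Lemma 4.2.** *In the stationary state of the scalar system,*
$$
-E[\dot xv]=\frac{c(\nu+2\delta r)}{2\sigma\Delta},\qquad E[v^2]=\frac{k_1c(y_0+\delta^2)}{2\sigma\Delta},\qquad E[\dot x^2]=h(\mu)+\frac{c(r-\rho)^2}{\sigma\beta\Delta}, \tag{8}
$$
*and $\Delta>0$. Thus $A=a(\mu)$ is the unique minimizer of $E[\dot x^2]$.*

*Proof:* The polynomial $\chi$ is a monic Hurwitz quartic. Hence $\langle\operatorname{Re}(s^l/\chi)\rangle$ equals $0,0,\frac12$ for $l=1,2,3$. By (7), the cases $l=1,3$ give
$$
\langle y(y-y_0)/|\chi|^2\rangle=0,\qquad \langle y(y-y_0)^2/|\chi|^2\rangle=1/(2\sigma).
$$
The function $\operatorname{Re}\chi$ is a monic quadratic in $y$, and its value at $y_0$ is $\delta\Delta-\sigma\Delta=-k_2\Delta$. The case $l=2$ therefore gives
$$
I_1:=\langle y/|\chi|^2\rangle=\frac1{2\sigma k_2\Delta}.
$$
In particular $\Delta>0$. The first two formulas follow from
$$
-E[\dot xv]=c\big(\delta A+(k_2-\delta)y_0\big)I_1=ck_2(\nu+2\delta r)I_1,\qquad E[v^2]=c^2(y_0+\delta^2)I_1.
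$$
Itô's formula for $(\dot x^2+\mu x^2)/2$ yields the energy balance $\delta E[\dot x^2]-E[\dot xv]=\frac12$. By (6),
$$
\Delta=\delta(r-\rho)^2+\tfrac12\beta(\nu+2\delta r).
$$
These two identities and the first formula give the third. $\square$

For $k_2=4k_1$ and $A=ck_3m\mu$, the two variances in (8) are those of [7] in a different form. As a function of $A$, the frequency variance has a strict interior minimum and stays bounded as $A\to\infty$. So Problem 3.1 is not convex, and the usual averaging argument does not reduce it to diagonal $A$.

### 4.2. The excess variance of an arbitrary network

In Subsections 4.2–4.4 we take $r=\rho$. A subscript $i$ denotes evaluation at $\mu=\mu_i$, and $A^\star=\operatorname{diag}(a_i)$. For a polynomial $f$ write $\tilde f(s)=f(-s)$. Define
$$
N=(y-a)^2+k_2(k_2-2k_1)y-\frac{\delta k_1}{\nu}a^2,\qquad b=\tfrac12k_1\sigma^2y(y+\delta^2). \tag{9}
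$$
The polynomial $N$ is the multiplier. Note that $b$ does not depend on the mode.

**Lemma 4.3.** *For $\mu>0$, on the imaginary axis,*
$$
N=P+\sigma(k_2-\beta)y+2\sigma\rho\mu+\sigma^2\rho^2\mu/\nu, \tag{10}
$$
$$
|\chi|^2=NP+\beta b,\qquad \operatorname{Im}(\bar p\chi)=k_2\Omega P. \tag{11}
$$
*Moreover, with $y=-s^2$, there is a polynomial $R(s)$ of degree at most four such that*
$$
N\chi-\sigma^2\beta s^2(s+\delta)\tilde e=R\tilde\chi. \tag{12}
$$

*Proof:* Both (9) and the right side of (10) expand to $y^2+(k_2^2-2c-2a)y+\mu a^2/\nu$.

From $Y=(s+\kappa)p-k_1\mu$ and $|p|^2=P-\delta k_1\mu$ we obtain
$$
|Y|^2=(y+\kappa^2)P+k_1\mu\big[\beta y-\delta\kappa^2-(2\kappa-k_1)\mu\big].
$$
Equation (6) gives
$$
\delta\kappa^2+(2\kappa-k_1)\mu=(k_1+2\rho)\nu+\delta\rho^2=\beta\nu/2,\qquad \kappa^2-k_1\beta/2=\rho^2\mu/\nu.
$$
Since $\mu(2y-\nu)=y(y+\delta^2)-P$, it follows that
$$
|Y|^2=(y+\rho^2\mu/\nu)P+\tfrac12k_1\beta y(y+\delta^2).
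$$
Substituting this in $|\chi|^2=P^2+2\sigma P\operatorname{Re}Y+\sigma^2|Y|^2$ and using (10) proves the first identity in (11). The second follows from $\bar p\chi=|p|^2e+c\bar p(p-\mu)$.

As polynomial identities, (11) reads $\chi\tilde\chi=NP+\beta b$ and $\tilde p\chi-p\tilde\chi=2k_2sP$. Also $\tilde\chi=\tilde p\tilde e+cs(s-\delta)$. Hence, modulo $\tilde\chi$,
$$
\tilde pN\chi\equiv2k_2sNP\equiv-c\sigma^2\beta s^3(s^2-\delta^2)\equiv\sigma^2\beta s^2(s+\delta)\tilde p\tilde e.
$$
A common root of $\tilde p$ and $\tilde\chi$ would be $0$ or $\delta$, and $\tilde p=\mu\neq0$ at both points. So $\tilde p$ can be cancelled, which proves (12). $\square$

The next lemma also covers dynamic communication. A *phase-lead protocol* replaces $\mathcal L$ in (2) by a stable proper real rational matrix $\mathcal L(s)$ such that $\mathcal L\mathbf 1=0$, $\mathbf 1^T\mathcal L=0$ and
$$
\operatorname{Im}\big(z^*\mathcal L(\mathrm i\Omega)z\big)\ge0\qquad(\Omega>0,\ z\in\mathbb C^n).
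$$
The matrix $A$ then depends on $s$. We call the protocol *stabilizing* if $\Psi$ has no pole in $\operatorname{Re}s\ge0$. Every static network is a stabilizing phase-lead protocol. Placing lead filters on the links gives further phase-lead protocols.

**Lemma 4.4.** *Consider a stabilizing phase-lead protocol. Let $\psi_i$ be column $i$ of $\Psi$, and put*
$$
G=\operatorname{diag}(\chi_i)^{-1}(A^\star-A)\Psi,\qquad \ell_i=\frac{\operatorname{Im}(\psi_i^*A\psi_i)}{k_2\Omega}\ge0.
$$
*Then*
$$
\langle y|X_{ii}|^2\rangle=h_i+\frac{2ck_2}{\sigma^2}\Big\langle yb|G_{ii}|^2+\frac{yN_i}{\beta_i}\Big(\ell_i+\sum_jP_j|G_{ji}|^2\Big)\Big\rangle, \tag{13}
$$
$$
\langle y|X_{ji}|^2\rangle=\frac{2ck_2}{\sigma^2}\big\langle yb|G_{ji}|^2\big\rangle\qquad(j\ne i). \tag{14}
$$

*Proof:* The matrix $G$ has no pole in $\operatorname{Re}s\ge0$ and is $O(|s|^{-8})$ at infinity. The definition of $\Psi$ gives
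$$
\Psi=\operatorname{diag}(1/\chi_i)+\operatorname{diag}(p_i)G,\qquad X=\operatorname{diag}(e_i/\chi_i)-cs(s+\delta)G. \tag{15}
$$
Since $|cs(s+\delta)|^2=2ck_2b/\sigma^2$, equation (14) follows.

Now expand $\langle|sX_{ii}|^2\rangle$ using (15). The two squares give $h_i$, by Lemma 4.2, and the term of (13) containing $b$. The cross term is
$$
C_i=2c\big\langle\operatorname{Re}\big(s^3(s+\delta)\tilde e_iG_{ii}/\tilde\chi_i\big)\big\rangle.
$$
The function $sR_iG_{ii}$ is analytic in $\operatorname{Re}s\ge0$ and is $O(|s|^{-3})$, so its integral vanishes. By (12),
$$
C_i=-\frac{2c}{\sigma^2\beta_i}\big\langle\Omega N_i\operatorname{Im}(\chi_iG_{ii}/\bar\chi_i)\big\rangle. \tag{16}
$$
The vector $(A^\star-A)\psi_i$ has entries $\chi_jG_{ji}$, and $\psi_i^*A^\star\psi_i$ is real. Using (15) and (11), we get
$$
-k_2\Omega\ell_i=\operatorname{Im}\big(\psi_i^*(A^\star-A)\psi_i\big)=\operatorname{Im}(\chi_iG_{ii}/\bar\chi_i)+k_2\Omega\sum_jP_j|G_{ji}|^2.
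$$
Substitution in (16) proves (13). $\square$

For a static network, $\ell_i=0$. In addition,
$$
X^{-1}=s^2+\delta s+\Lambda+cs(s+\delta)(s^2+k_2s+A)^{-1}
$$
is symmetric, so $G=G^T$ by (15). Summing (13) and (14) and pairing the terms $(i,j)$ and $(j,i)$ gives the exact identity
$$
\operatorname{tr}\Sigma-\sum_{i\ge2}h_i=\frac{ck_2}{\sigma^2}\sum_{i,j\ge2}\big\langle yW_{ij}|G_{ij}|^2\big\rangle,\qquad W_{ij}=2b+\frac{N_iP_j}{\beta_i}+\frac{N_jP_i}{\beta_j}. \tag{17}
$$

### 4.3. The global optimum

**Lemma 4.5.** *Under Assumptions 3.2 and 3.3, $W_{ij}(y)\ge0$ for all $i,j\ge2$ and all $y>0$.*

*Proof:* In case (a) we have $k_2\ge2k_1+2\delta>\beta_i$. Hence every $N_i$ is positive by (10), and the claim follows.

Consider case (b). By rescaling time we may take $\delta=1$, so that $\mu_i,\mu_j\ge1$. Then (6) gives $\frac13<\rho_i,\rho_j<\frac12$. Fix $y>0$. If $N_i(y)$ and $N_j(y)$ are both nonnegative, there is nothing to prove. Suppose that $N_i(y)<0$. We omit the index $i$ in the first two steps.

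*Step 1: $k_1<1/4$.* Completing the square in (9) gives
$$
N=\big(y-a\sqrt{\mu/\nu}\big)^2+\Big[k_2(k_2-2k_1)-2a\big(1-\sqrt{\mu/\nu}\big)\Big]y. \tag{18}
$$
The square bracket must be negative. We have $k_2(k_2-2k_1)\ge2k_1k_2$ and $1-\sqrt{\mu/\nu}=k_1/(\nu+\sqrt{\mu\nu})$. Therefore
$$
k_2(\nu+\sqrt{\mu\nu})<a<\nu+(1+k_2)/2.
$$
If $k_2\ge1$, the left side is at least $\nu+k_2$, a contradiction. Hence $k_1\le k_2/4<1/4$.

*Step 2: $y>1$.* By (9), $y>a(1-\sqrt{k_1/\nu})$. From $\nu\ge1+k_1$, $\sigma\ge1+4k_1$ and $\rho>1/3$ we get $a>(4+7k_1)/3$. Moreover,
$$
(1+k_1)(1+7k_1)^2-k_1(4+7k_1)^2=1-k_1+7k_1^2>0.
$$
Thus $1-\sqrt{k_1/\nu}>3/(4+7k_1)$, and so $y>1$.

*Step 3: pairing the modes.* Eliminating $N_i$ and $N_j$ by (11) gives
$$
\frac{W_{ij}}{P_iP_j}=S-b\Big(\frac1{P_i}-\frac1{P_j}\Big)^2,\qquad S=\frac{|\chi_i|^2}{\beta_iP_i^2}+\frac{|\chi_j|^2}{\beta_jP_j^2}. \tag{19}
$$
We compare $1/P_i$ and $1/P_j$ with a number that does not depend on the mode. Put
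$$
\hat\rho=\frac{y}{1+2y},\qquad T=(1+k_1)y+\hat\rho(k_1+\hat\rho).
$$
For either mode, (6) gives $y_0=\rho/(1-2\rho)$, and hence $\rho-\hat\rho=(1-2\rho)(1-2\hat\rho)(y_0-y)$. Consequently
$$
\rho\mu-(1+\kappa)y=\rho(y_0-y)-\rho(k_1+\rho)-(1+k_1)y=\tau(y_0-y)-T,
$$
where
$$
\tau=\rho-(1-2\rho)(1-2\hat\rho)(k_1+\rho+\hat\rho).
$$
The subtracted product lies between $0$ and $\frac13\cdot\frac54$, so $|\tau|\le\frac12$. By (7),
$$
P-\sigma T=\operatorname{Re}\chi-\frac{\tau}{\Omega}\operatorname{Im}\chi.
$$
The Cauchy–Schwarz inequality now gives, for both modes,
$$
\Big|\frac1P-\frac1{\sigma T}\Big|\le\Big(1+\frac1{4y}\Big)^{1/2}\frac{|\chi|}{\sigma TP}.
$$
Apply the triangle inequality and Cauchy–Schwarz once more. With $\beta_i+\beta_j\le4(1+k_1)$ and $T\ge(1+k_1)y$, we obtain
$$
b\Big(\frac1{P_i}-\frac1{P_j}\Big)^2\le\frac{b(\beta_i+\beta_j)}{\sigma^2T^2}\Big(1+\frac1{4y}\Big)S\le\frac{2k_1}{1+k_1}\Big(1+\frac1y\Big)\Big(1+\frac1{4y}\Big)S.
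$$
By Steps 1 and 2, the right side is at most $5k_1S/(1+k_1)\le S$. So (19) is nonnegative. $\square$

**Theorem 4.6.** *Let Assumptions 3.2 and 3.3 hold. With $a$ and $h$ as in (5), define*
$$
\mathcal L^\star=\frac1{k_1k_2}F^{1/2}\Big(\sum_{i=2}^na(\mu_i)q_iq_i^T\Big)F^{1/2}.
$$

*(i) $\mathcal L^\star$ is the Laplacian of a complete graph with weights $l^\star_{ij}>K_{ij}/(mk_1k_2)$. In the semidefinite order,*
$$
0\le\mathcal L^\star-\frac{L}{mk_1k_2}\le\frac{\delta(2k_1+k_2+\delta)}{2k_1k_2}F.
$$

*(ii) Every connected undirected weighted communication network $\mathcal L$ satisfies*
$$
J(\mathcal L)\ge\frac1{m^2}\Big(h_1+\sum_{i=2}^nh(\mu_i)\Big),
$$
*with equality if and only if $\mathcal L=\mathcal L^\star$.*

*Proof:* (i) We use the standard subordination argument for Bernstein functions [14]. The substitution $z=\delta\sin^2\phi$ verifies that
$$
\rho=\frac1\pi\int_0^\delta\Big(1-\frac{2\delta z}{\mu+\delta k_1+2\delta z}\Big)\sqrt{\frac{\delta-z}{z}}\,dz.
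$$
For $t>0$, the matrix $B+tI$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. Hence $\rho(B)$ has negative off-diagonal entries. The same is then true of
$$
\sum_{i\ge2}a_iq_iq_i^T-B=\delta k_1I+\sigma\rho(B)-a(0)q_1q_1^T.
$$
This proves the inequality for the weights. The matrix $\mathcal L^\star$ is symmetric and annihilates $\mathbf 1$, so it is a Laplacian. The semidefinite bounds follow from $0<a(\mu)-\mu<\delta k_1+\sigma\delta/2$.

(ii) The inequality follows from (4), (17) and Lemma 4.5. Each $W_{ij}$ is a polynomial in $y$ with leading coefficient $1/\beta_i+1/\beta_j$, so it has finitely many zeros. Equality therefore holds exactly when $G=0$. This means $A=A^\star$, or equivalently $\mathcal L=\mathcal L^\star$. $\square$

**Remark 4.7.** Assumption 3.3 can fail only if both $k_1<\delta$ and $\zeta>1/2$. We do not know whether part (ii) remains true in that case, but Lemma 4.5 does not. For $\delta=k_2=1$, $k_1=1/4$, $\mu_i\to0$ and $\mu_j\to\infty$, the ratio $W_{ij}/P_j$ tends to $y(9y-1)/10$.

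### 4.4. Dynamic communication protocols

**Theorem 4.8.** *Let Assumption 3.2 hold and fix $i\ge2$. The bound $\Sigma_{ii}\ge h(\mu_i)$ holds for all stabilizing phase-lead protocols if and only if*
$$
k_2(k_2-2k_1)\ge2a(\mu_i)\Big(1-\sqrt{\frac{\mu_i}{\mu_i+\delta k_1}}\Big). \tag{20}
$$
*If $\delta\le k_2/2-k_1$, then (20) holds for every mode. In that case $\mathcal L^\star$ minimizes $J$, and every unitarily invariant norm of $\Sigma$, among all these protocols.*

*Proof:* Identity (18) holds for every $\delta$. It shows that (20) is equivalent to $N_i\ge0$ on $y>0$. In that case (13) gives $\Sigma_{ii}\ge\langle y|X_{ii}|^2\rangle\ge h_i$.

Conversely, let $N_i(y_1)<0$ for some $y_1>0$. Add the function $\varepsilon s^2/(s^2+\gamma s+y_1)$ to entry $(i,i)$ of $A^\star$, where $\varepsilon,\gamma>0$. Its imaginary part is $\varepsilon\Omega\Phi_\gamma$, with
$$
\Phi_\gamma=\frac{\gamma y}{(y_1-y)^2+\gamma^2y}.
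$$
This defines a phase-lead protocol, which is stabilizing for small $\varepsilon$ by continuity of the poles. All matrices remain diagonal and $G=O(\varepsilon)$. So (13) gives, for fixed $\gamma$,
$$
\Sigma_{ii}-h_i=\frac{2c\,\varepsilon}{\sigma^2\beta_i}\Big\langle\frac{yN_i}{|\chi_i|^2}\Phi_\gamma\Big\rangle+O(\varepsilon^2).
$$
The kernel satisfies $\langle\Phi_\gamma\rangle=\frac12$ and concentrates at $y=y_1$ as $\gamma\to0$. The other factor is bounded, continuous and negative at $y_1$. Choosing first $\gamma$ and then $\varepsilon$ small gives $\Sigma_{ii}<h_i$.

Finally, if $\delta\le k_2/2-k_1$, every $N_i$ is positive by (10). A unitarily invariant norm does not increase when the off-diagonal entries are deleted, and it is monotone on nonnegative diagonal matrices. Hence $\|\Sigma\|\ge\|\operatorname{diag}(h_i)\|$, and $\mathcal L^\star$ attains this value. $\square$

### 4.5. Comparison with other designs

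The optimal graph is complete. When the damping ratios are small, little is lost by communicating only along the power lines.

**Corollary 4.9.** *Let Assumptions 3.2 and 3.3 hold. The choice $L_c=L$, $k_3=1/(mk_1k_2)$ satisfies*
$$
J(k_3L)\le(1+3\zeta^2)\,J(\mathcal L^\star).
$$

*Proof:* Here $A=\Lambda$, so Lemma 4.2 applies to each mode with $r=-\delta k_1/\sigma$. We have
$$
|r-\rho|\le\frac{\delta(2k_1+\sigma)}{2\sigma},\qquad \Delta\ge k_1\mu,\qquad h(\mu)=\frac{\delta(2k_1+\sigma)+2\sigma\rho}{2\delta\sigma\beta}\ge\frac{2k_1+\sigma}{2\sigma\beta}. \tag{21}
$$
By (8), the relative excess of each mode is at most
$$
\frac{k_2(2k_1+\sigma)\delta^2}{2\sigma^2\mu}\le\frac{3\delta^2}{4\mu_2}=3\zeta^2.\qquad\square
$$

**Remark 4.10.** The centralized law GBPIAC of [6, 7] does not act on the relative modes, so each has variance $1/(2\delta)$. Since $\beta<2(k_1+\delta)$, the network $\mathcal L^\star$ gives
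$$
h(\mu)<\frac{k_1+k_2+\delta}{2(k_1+\delta)(k_2+\delta)}.
$$
This bound does not depend on the network and stays finite as $\delta\to0$. For $k_1=8\delta$ and $k_2=4k_1$, the improvement over GBPIAC exceeds a factor of seven in every relative mode.

The tuning is essential for fast modes. If $L_c=L$ and $k_3$ has any fixed value other than $1/(mk_1k_2)$, then (8) shows that $E[\dot xv]\to0$ as $\mu\to\infty$. The variance then returns to $1/(2\delta)$. So the insensitivity to $k_3$ reported in [7] does not extend to $k_1\gg\delta$.

The reduction of the variance requires control effort. Let $U=E|v|^2$ be the part of the cost $E[u^T\alpha u]$ that belongs to the relative modes, and let $U^\star$ be its value for $\mathcal L^\star$.

**Corollary 4.11.** *Let Assumption 3.2 hold. Consider any causal linear controller for (1), centralized or not, under which the relative variables are stationary with finite variances and $\operatorname{tr}\Sigma\le\sum_{i\ge2}h_i$. Its cost $U$ satisfies*
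$$
U^\star\le\Big(1+\frac{k_1+\delta}{k_2}\Big)(1+2\zeta^2)\,U.
$$

*Proof:* Put $Z=-E[\dot x^Tv]$ and $H^\star=\sum_{i\ge2}h_i$. For $\mathcal L^\star$, the value of $Z$ is $Z^\star=\sum_iZ_i$ with $Z_i=c/(\sigma\beta_i)$. The energy balance $\delta\operatorname{tr}\Sigma+Z=(n-1)/2$ holds for both controllers, so $Z\ge Z^\star$. By Cauchy–Schwarz, $Z^2\le U\operatorname{tr}\Sigma$. Hence $U\ge(Z^\star)^2/H^\star$.

On the other hand, (21), (8) and (6) give, for $\mathcal L^\star$,
$$
\frac{h_i}{Z_i}\le\frac{k_1+\sigma}{c},\qquad \frac{E[v_i^2]}{Z_i}=k_1\Big(1+\frac{\delta\rho_i}{\nu_i}\Big)\le k_1(1+2\zeta^2).
$$
Insert these bounds in $U^\star/U\le(H^\star/Z^\star)(U^\star/Z^\star)$. $\square$

For $k_2=4k_1$, the factor in Corollary 4.11 tends to $5/4$ as $\delta\to0$.

## 5. An example

Consider three identical machines on a path, with $F=I$, $m=d=1$, $K_{12}=K_{23}=100$, $k_1=4$ and $k_2=16$. Then $\mu_2=100$, $\mu_3=300$ and $\zeta=0.05$. Theorem 4.6 gives
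$$
64\,l^\star_{12}=64\,l^\star_{23}\approx104.16,\qquad 64\,l^\star_{13}\approx4.15.
$$
The values below are evaluated from (8) and Remark 4.10.

| Design | $\operatorname{tr}\Sigma$ | $U$ |
|---|---|---|
| Optimal network $\mathcal L^\star$ | 0.2468 | 3.02 |
| $L_c=L$, resonant gain $k_3=1/64$ | 0.2473 | 3.03 |
| $L_c=L$, $k_3=0.1/64$ | 0.3377 | 2.83 |
| $L_c=L$, $k_3=10/64$ | 0.8539 | 0.44 |
| GBPIAC | 1 | 0 |

The tuned copy of the grid is within $0.3\%$ of the global optimum. A tenfold increase of $k_3$ lowers the control cost, but it more than triples the variance of the relative frequencies.

## 6. Conclusion

For linearized, lightly damped power systems with proportional parameters and $k_2\ge4k_1$, we have found the communication network that minimizes the frequency variance under DPIAC. It has the same modes as the grid, and it is close to the copy of the grid tuned by the rule $k_1k_2k_3m=1$. Thus, for small damping ratios, the topology chosen in [7] for convenience is nearly the best one once $k_3$ is tuned.

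The heavily damped case of Remark 4.7 remains open. Non-proportional parameters, directed links, communication delays and objectives that include the control cost are not covered by our theorems.
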